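\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}

\title{Recovering the Hawkes dynamics of bid and ask\\ market orders from trade signs alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that bid and ask market orders form a bivariate Hawkes process, run on a clock whose speed is an unspecified baseline intensity. Only the sequence of trade signs is unaffected by the clock. We ask whether this binary sequence determines the process, up to the unit of time. Without cross-excitation it does: one infinite sequence determines both background rates and both kernels, whatever their shape, provided that they have a finite first moment. The same holds for generic exponential models with cross-excitation and strong self-excitation. In particular the signs reveal the branching ratio, although part of the excitation merely accelerates both sides at once. For sessions started from an empty history, we identify cross-excitation nonparametrically, and we settle the exponential model completely: either the signs are i.i.d., or they determine all four kernels.
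\end{abstract}

\section{Introduction}

A record of market orders gives the side and the time of each trade. The times are the more fragile information, since the pace of a market changes throughout the day. Such changes are known to distort fitted Hawkes processes, and especially their branching ratios \citep{FS}.

\cite{MTY} deal with this by writing all intensities as multiples of one unspecified baseline, which cancels in their ratios. The resulting quasi-likelihood involves no durations. However, their best predictor of trade signs uses covariates taken from a Hawkes model, and that model is first fitted to the timestamps with constant background rates. The clock thus returns through the covariates. It is natural to ask whether it is needed: could the two Hawkes models of that paper, ``NoCross'' and ``Full'', be recovered from the signs alone?

With exact timestamps, first- and second-order statistics determine a stationary Hawkes process \citep{BM}. Several weaker observation schemes have been studied. \cite{CL} estimate parameters from counts in bins of known length. \cite{Tr19,Tr21} allow random shifts of the timestamps. \cite{MS} detect excitation under non-stationarity from the order of events within short time windows. The closest work is that of \cite{XCZ}, who fit a parametric point process to time-warped sequences, assuming that the inverse warpings average to the identity. All these schemes retain a clock. We know of no published result that identifies Hawkes kernels when no time is observed.

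In this work we prove such results for two event types, where the data reduce to one bit per event. There is an evident obstacle. Excitation proportional to the vector of background rates looks like a faster clock, and if all excitation is of that kind the signs are i.i.d. We show that, in large classes of models, this part is nevertheless recovered when other excitation is present. The main tool is a family of changes of measure whose densities depend on the signs alone, apart from boundary terms. The information on durations lies in these boundary terms.

Section \ref{sec:model} sets up the model. Section \ref{sec:results} states the results, first for one long sequence and then for repeated sessions. Section \ref{sec:concl} lists what remains open. All proofs are in the appendix.

\section{Model description}
\label{sec:model}

Let $\mathbb I=\{A,B\}$. Let $Z=(Z^A,Z^B)$ count ask and bid market orders, with intensities
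\begin{equation}\label{eq:model}
\lambda^i(t)=\mu_i+y_i(t)+\sum_{j\in\mathbb I}\int_{(0,t)}\phi_{ij}(t-s)\,dZ^j_s\qquad(i\in\mathbb I).
\end{equation}
The following assumptions hold throughout. We have $\mu_i>0$ and $\phi_{ij}\ge0$. The matrices
\[
K=\int_0^\infty\phi(t)\,dt,\qquad L=\int_0^\infty t\,\phi(t)\,dt
\]
are finite, and the spectral radius of $K$, called the branching ratio, is less than one. The functions $y_i\ge0$ represent the history before time $0$. They are $\mathcal F_0$-measurable, and $\int_0^\infty(y_A+y_B)\,dt$ has a finite exponential moment of some positive order.

Let $T_1<T_2<\cdots$ be the event times, with $T_0=0$, and let $W_n\in\mathbb I$ be the sign of the $n$-th event. Let $\lambda_0$ be a positive baseline, say independent of $Z$, with $\Lambda_0(t)=\int_0^t\lambda_0(s)\,ds$ finite and unbounded. The flows $Z^i_{\Lambda_0(t)}$ have intensities $\lambda_0(t)\lambda^i(\Lambda_0(t))$. This is a Cox-type model in the sense of \cite{MTY}, except that the log-Hawkes covariates run on the clock $\Lambda_0$ rather than in calendar time. The sequence $W=(W_n)$ does not depend on $\lambda_0$, and it is our only observation.

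Replacing $(\mu,\phi(t))$ by $(c\mu,c\phi(ct))$ only changes the unit of time. We fix this unit by imposing
\[
\mu_A+\mu_B=1 .
\]
Put
\[
\xi=\Big(\frac1{\mu_A},-\frac1{\mu_B}\Big),\qquad
\psi_j=\sum_i\xi_i\phi_{ij},\qquad \sigma_j=\sum_i\phi_{ij},\qquad k_j=\sum_i\xi_iK_{ij}.
\]
The function $\psi_j$ measures how a trade of sign $j$ moves the ratio of intensities, and $\sigma_j$ how it raises total activity. Together they determine the column $\phi_{\cdot j}$. Their primitives vanishing at $0$ are denoted by $\Psi_j$ and $\Sigma_j$. For $x\in(-\mu_A,\mu_B)$, let
\begin{equation}\label{eq:fz}
f_j(x)=1+x\xi_j>0,\qquad z_j(x)=f_j(x)e^{-xk_j}.
\end{equation}
A model is called \emph{exponential} if $\phi_{ij}(t)=\alpha_{ij}e^{-\beta_{ij}t}$ with $\alpha_{ij}\ge0$ and $\beta_{ij}>0$. When two models are compared, the second carries tildes.

\section{Identifiability analysis}
\label{sec:results}

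\subsection{Case of a single sequence of signs}

Every finite pattern $w$ occurs in $W$ with an almost sure limiting frequency $\pi(w)$, which is deterministic and does not depend on $y$ (Appendix \ref{app:prelim}). One infinite sequence of signs therefore reveals $\pi$. We begin with the NoCross model.
\begin{description}
\item[{[A1]}] $\phi_{AB}=\phi_{BA}=0$.
\end{description}

\begin{theorem}\label{thm:nocross}
Suppose that two models satisfy $[A1]$ and that $\pi=\tilde\pi$. Then $\mu=\tilde\mu$, and $\phi=\tilde\phi$ almost everywhere.
\end{theorem}

Thus the way in which two independent Hawkes processes interleave determines both of them. No smoothness, monotonicity or non-degeneracy is required.

Cross-excitation is harder. The curve $z(x)$, which governs the growth of exponential moments of the sign counts, depends on $K$ only through $k$. It is unchanged when $K$ is replaced by $K+\mu v^\top$, so it cannot give the branching ratio. We consider the following condition.
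\begin{description}
\item[{[A2]}] The model is exponential, all $\alpha_{ij}$ are positive, and $K_{ii}>\mu_i$ for $i\in\mathbb I$.
\end{description}
In a balanced market, this asks for self-excitation above $1/2$. Under $[A2]$ the quadratic
\[
\Delta(x)=\det\big(I-\diag(f(x))K\big)
\]
is positive at $0$ and negative at $-\mu_A$ and $\mu_B$. It therefore has simple roots $x_-\in(-\mu_A,0)$ and $x_+\in(0,\mu_B)$. By continuity, the Perron root of $\diag(f)K$ is less than one between them and equal to one at both. At $x=x_\pm$, let $p$ and $\ell$ be positive right and left Perron vectors, let $q=Lp$, and put
\begin{equation}\label{eq:gamma}
\tau=\sum_if_i\ell_iq_i,\qquad \varsigma=\sum_ip_i\ell_i^2,\qquad
\rho=\sum_i\frac{\xi_i\ell_ip_i}{f_i},\qquad
\gamma_\pm=\frac{\varsigma\,(\xi\cdot q)}{2\rho\tau}.
\end{equation}
Here $\rho/(\ell\cdot p)$ is the derivative of the Perron root, which is nonzero because $x_\pm$ is a simple root.
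\begin{description}
\item[{[A3]}] Neither $\gamma_-$ nor $\gamma_+$ belongs to $\{0,1\}$.
\end{description}
For fixed $\mu$ and $K$, this excludes at most four hyperplanes of mean delays $(1/\beta_{ij})$.

\begin{theorem}\label{thm:full}
\begin{description}
\item[(i)] Suppose that two models satisfy $[A2]$ and $[A3]$ and that $\pi=\tilde\pi$. Then $(\mu,\alpha,\beta)=(\tilde\mu,\tilde\alpha,\tilde\beta)$.
\item[(ii)] Among all exponential models, without $[A2]$ or $[A3]$, Lebesgue-almost every parameter $(\mu_A,\alpha,\beta)$ has a neighborhood on which the map to $\pi$ is injective.
\end{description}
\end{theorem}

The proof extracts from $\pi$ a rational function whose first poles on either side of $0$ are $x_-$ and $x_+$.

\begin{example}
Let $\mu_A=\mu_B=1/2$, $K_{AA}=K_{BB}=a>1/2$ and $K_{AB}=K_{BA}=b\in(0,1-a)$, with a common decay rate. We may take $p_i=f_i\ell_i$, and $q$ is proportional to $\ell$. Hence
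\[
\gamma_\pm=\frac{\sum_if_i\ell_i^3}{2(\ell_A+\ell_B)\sum_if_i\ell_i^2}\in(0,1/2),
\]
and $[A3]$ holds. The curve $z(x)$ gives only $d=a-b$. Solving $\Delta(x_+)=0$ gives the branching ratio in terms of $d$ and the pole:
\[
a+b=\frac{1-d}{1-d+4d\,x_+^2}.
\]
\end{example}

\subsection{Repeated sessions}

The Hawkes models of \cite{MTY} start from an empty history. Independent sessions of this kind reveal the law of $W$ from its first sign onward. This allows us to treat cross-excitation without a parametric form.
\begin{description}
\item[{[C1]}] $y=0$, and the kernels are continuously differentiable on $[0,\infty)$.
\end{description}

\begin{theorem}\label{thm:np}
Suppose that two models satisfy $[C1]$ and give the same law to $W$. Let $j\in\mathbb I$ be such that $\psi_j$ has no zero on $[0,\infty)$, and let
\[
t_j=\inf\Big\{t\ge0;\ \frac{\psi_j(t)}{1+\sigma_j(t)}=\frac{\psi_j(0)}{\sigma_j(0)}\Big\}\in(0,\infty].
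\]
Then $\mu=\tilde\mu$, and $\phi_{\cdot j}=\tilde\phi_{\cdot j}$ on $[0,t_j)$.
\end{theorem}

Nothing beyond $[C1]$ is assumed of the second model. If both models have real-analytic kernels, the columns agree everywhere.

\begin{example}
Let $\phi_{ij}=K_{ij}h_j$, where $h_A,h_B$ are positive $C^1$ densities with finite means, and suppose that $k_Ak_B\ne0$. Each $\psi_j/\sigma_j$ is a nonzero constant, so $t_A=t_B=\infty$. The law of the signs determines this model among all models satisfying $[C1]$.
\end{example}

For exponential models every side condition can be removed.

\begin{theorem}\label{thm:dich}
Consider an exponential model with $y=0$.
\begin{description}
\item[(i)] If $\psi_A\equiv\psi_B\equiv0$, the signs are i.i.d.\ with law $\mu$, whatever $\sigma_A$ and $\sigma_B$ are.
\item[(ii)] Otherwise, every exponential model with $\tilde y=0$ and the same law of $W$ has $\tilde\mu=\mu$ and $\tilde\phi=\phi$.
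\end{description}
\end{theorem}

\section{Conclusion}
\label{sec:concl}

Under the conditions above, trade signs contain the background rates, the branching matrix and the time profile of the excitation, in units of the mean time between exogenous trades. No assumption on the baseline is needed to identify them.

These are uniqueness results, and we prove no rate of estimation. The nonparametric arguments invert Laplace transforms, so rates may be slow. Two identifiability questions also remain open. One is whether the dichotomy of Theorem \ref{thm:dich} holds for arbitrary kernels and a single sequence. The other concerns kernels with infinite first moment, for which our boundary terms may diverge.

\appendix
\section{Mathematical proofs}

Notation introduced in Appendices \ref{app:nocross}--\ref{app:dich} is local to each of them. A quantity is called \emph{common} if it has the same value in the two models under comparison.

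\subsection{Preliminary lemmas}
\label{app:prelim}

We use the cluster representation of \cite{HO}: $Z$ is a union of independent branching clusters, attached to Poisson immigrants of intensity $\mu+y$. By subcriticality, the size $|\mathcal C|$ of a cluster has an exponential moment. Immigrants of intensity $\mu$ on $\mathbb R$ give the stationary version, which is ergodic. Its law is denoted by $\bar P$, and its Palm law at an event of either sign by $P^0$. We refer to \cite{BB} for Palm calculus.

Define
\[
R^i(t)=\int_t^\infty y_i(s)\,ds+\sum_{n\ge1:\,T_n\le t}\int_{t-T_n}^\infty\phi_{iW_n}(s)\,ds,
\qquad U(t)=\xi\cdot R(t),\qquad U_n=U(T_n).
\]
In the stationary version, $y$ is the excitation due to events in $(-\infty,0]$. The sum $|R|=R^A+R^B$ is non-increasing between events, and its jumps are at most $\bar K=\max_j\sum_iK_{ij}$.

Let $h\ge0$ be bounded and integrable. The exponential formula for the immigrants and the bound $e^a-1\le ae^a$ give
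\[
\log\bar E\Big[\exp\Big(\varepsilon\int h\,d(Z^A+Z^B)\Big)\Big]
\le\varepsilon\|h\|_1\,E\big[|\mathcal C|e^{\varepsilon\|h\|_\infty|\mathcal C|}\big],
\]
which is finite for small $\varepsilon>0$. Since $L$ is finite, $|R(0)|$ has an exponential moment under $\bar P$, and so does the number $N$ of events in $(0,1]$. On that interval $|R(t)|\le|R(0)|+\bar KN$. Hence
\begin{equation}\label{eq:mom}
E^0\big[e^{\varepsilon|R(0)|}\big]<\infty\quad\text{for small }\varepsilon>0.
\end{equation}
Under $P^0$, the process on $(0,\infty)$ is therefore a model of the form \eqref{eq:model}.

Couple any model \eqref{eq:model} with the stationary version by sharing the clusters of the rate-$\mu$ immigrants in $(0,\infty)$. On $(0,\infty)$ the two processes differ by finitely many events, and their functions $R(t)$ differ by $o(1)$ as $t\to\infty$. By the ergodic theorem, the frequencies $\pi$ exist and form the law of $W$ under $P^0$. Thus all four theorems compare two models \eqref{eq:model} with the same law of $W$. In the first two theorems these are the Palm versions.

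Let $P_x$ be the law under which the intensities are $f_i(x)\lambda^i$, the law of $y$ being unchanged. Changes of measure of this kind are familiar in the large deviation theory of Hawkes processes \citep{BT,ST}. Let $\bar P_x$ and $P_x^0$ be the corresponding stationary and Palm laws. The quantities $\lambda^i$, $R$ and $U$ are always computed with the original $\mu$ and $\phi$.

Since $\xi\cdot\mu=0$, we have
\begin{equation}\label{eq:Y}
Y_n:=\int_0^{T_n}\xi\cdot\lambda(t)\,dt=\sum_{l\le n}k_{W_l}-U_n+U_0 .
\end{equation}
Consequently
\begin{equation}\label{eq:girs}
\frac{dP_x}{dP}\Big|_{\mathcal F_{T_n}}=e^{-xY_n}\prod_{l\le n}f_{W_l}(x)=e^{x(U_n-U_0)}\prod_{l\le n}z_{W_l}(x).
\end{equation}
Put $M(x,x')=E^0_x[e^{(x'-x)U(0)}]$. Papangelou's formula gives
\begin{equation}\label{eq:palm}
M(x,x+\zeta)=\frac{\sum_if_i(x)e^{\zeta k_i}\bar E_x[\lambda^i(0)e^{\zeta U(0)}]}{\sum_if_i(x)\bar E_x[\lambda^i(0)]}.
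\end{equation}

\begin{lemma}\label{lem:limit}
There is $\eta>0$ such that, for $|x|,|x'|<\eta$, $m\ge0$ and any function $F$ of $(W_1,\dots,W_m)$,
\[
E\Big[F\,e^{x'U_n}\prod_{l=m+1}^nz_{W_l}(x)\Big]\longrightarrow E\big[Fe^{xU_m}\big]\,M(x,x')
\]
in the Ces\`aro sense as $n\to\infty$.
\end{lemma}

\begin{proof}
First let $y$ be deterministic and put $r=|R(0)|$. We claim that, uniformly for small $x$ and small $\varepsilon>0$,
\begin{equation}\label{eq:ui}
\frac1n\sum_{l=1}^nE_x\big[e^{\varepsilon|R(T_l)|}\big]\le C(1+r)e^{C\varepsilon r}.
\end{equation}
Let $D$ be the total number of events in the clusters generated by $y$. Mark with $\circ$ the independent process formed by the other clusters. Bound $|R^\circ(T_l)|$ by its value at the latest event of that process. Each such event is used at most $1+D$ times, so
\[
\sum_{l=1}^ne^{\varepsilon|R(T_l)|}\le(1+D)e^{\varepsilon(r+\bar KD)}\sum_{l=0}^ne^{\varepsilon|R^\circ(T_l^\circ)|}.
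\]
Since $D$ is compound Poisson, the factor before the last sum has mean at most $C(1+r)e^{C\varepsilon r}$. The terms of that sum with $T_l^\circ\le2n$ are dominated by those of the stationary version, so their total mean is $O(n)$ by \eqref{eq:mom}. The other terms contribute at most $ne^{\varepsilon\bar Kn}P_x[T_n^\circ>2n]$. This is bounded for small $\varepsilon$, because immigrants arrive at rate $\mu\cdot f(x)=1$. This proves \eqref{eq:ui}.

By the coupling and the ergodic theorem, $n^{-1}\sum_{l\le n}e^{(x'-x)U_l}\to M(x,x')$ almost surely under $P_x$. These averages are bounded in $L^2$ by \eqref{eq:ui} and Jensen's inequality, so their means converge too.

In general, by \eqref{eq:girs}, the expectation in the lemma equals
\[
E\big[Fe^{xU_m}E_x[e^{(x'-x)U_n}\mid\mathcal F_{T_m}]\big].
\]
Given $\mathcal F_{T_m}$, the process after $T_m$ is of the kind just treated, with $r\le|R(0)|+\bar Km$. For $\eta$ small, independently of $m$, the bound \eqref{eq:ui} allows dominated convergence.
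\end{proof}

\begin{lemma}\label{lem:inv}
Suppose that two models give the same law to $W$. Then $\mu$ and $k$ are common. Moreover, let $c(x)=E[e^{xU_0}]/\tilde E[e^{x\tilde U_0}]$. For small $x,x'$, and for $m$ and $F$ as above,
\begin{align}
E\big[Fe^{xU_m}\big]&=c(x)\,\tilde E\big[Fe^{x\tilde U_m}\big],\label{eq:inv1}\\
M(x,x')&=\tilde M(x,x')\,c(x')/c(x).\label{eq:inv2}
\end{align}
\end{lemma}

\begin{proof}
Let $\vartheta_j(x)=\partial_x\log z_j(x)=\xi_j/f_j(x)-k_j$. The vector $\vartheta(0)=(I-K)^\top\xi$ is nonzero and orthogonal to the positive vector $(I-K)^{-1}\mu$. Its coordinates thus have opposite signs, and the same holds for $\tilde\vartheta(0)$. By the inverse function theorem, we can write $\tilde z(\tilde x(x))=b(x)z(x)$ near $0$, with analytic scalar functions satisfying $\tilde x(0)=0$ and $b(0)=1$.

By Lemma \ref{lem:limit}, both $E[\prod_{l\le n}z_{W_l}(x)]$ and $b(x)^nE[\prod_{l\le n}z_{W_l}(x)]$ have finite positive Ces\`aro limits. Both generating series then have radius of convergence one, so $b\equiv1$.

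Differentiating gives $(\tilde\vartheta_A/\tilde\vartheta_B)(\tilde x(x))=(\vartheta_A/\vartheta_B)(x)$. The rational function $\tilde\vartheta_A/\tilde\vartheta_B$ has a pole at $-\tilde\mu_A$, so it is not constant, and $\tilde x(x)$ is algebraic. Hence
\[
u_j=f_j(x)/\tilde f_j(\tilde x)\qquad\text{and}\qquad \log u_j=xk_j-\tilde x\tilde k_j
\]
are both algebraic. On a compact Riemann surface where both are meromorphic, $du_j/u_j$ is exact and has no residue. Thus $u_j$ has no zero or pole, and $u_j\equiv u_j(0)=1$. This means $x\xi=\tilde x\tilde\xi$ and $xk=\tilde x\tilde k$. The normalization of $\mu$ yields $\tilde\mu=\mu$, $\tilde x=x$ and $\tilde k=k$.

Now apply Lemma \ref{lem:limit} with $x'=0$, and divide by the case $m=0$, $F=1$. This gives \eqref{eq:inv1}. Finally, write \eqref{eq:inv1} at the point $x'$ with $F=\prod_{l\le m}z_{W_l}(x)$. Taking Ces\`aro limits in $m$ by Lemma \ref{lem:limit} gives \eqref{eq:inv2}.
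\end{proof}

\subsection{Proof of Theorem \ref{thm:nocross}}
\label{app:nocross}

By Lemma \ref{lem:inv}, $\mu$ and $K_{ii}=k_i/\xi_i$ are common. Under $\bar P_x$ the two components are independent. The process $R^i$ jumps by $K_{ii}$ at rate $f_i\lambda^i$ and decreases at speed $\lambda^i-\mu_i$. For small $\zeta$, stationarity of $e^{\zeta R^i}$ gives the Pollaczek--Khinchine type identity
\[
\bar E_x\big[\lambda^ie^{\zeta R^i}\big]=\frac{\mu_i\zeta}{\zeta-f_i(e^{\zeta K_{ii}}-1)}\,\bar E_x\big[e^{\zeta R^i}\big].
\]
Substituting in \eqref{eq:palm}, we obtain
\[
M(x,x')=Q(x,x')\prod_i\bar E_x\big[e^{(x'-x)\xi_iR^i}\big],
\]
where $Q$ is positive, analytic near $(0,0)$ and common.

Consider one cluster of sign $i$ rooted at time $0$. Let $n_t$ be its number of events in $[0,t]$, and let $r_t$ be their contribution to $R^i(t)$. The exponential formula gives
\[
\log\bar E_x\big[e^{\zeta R^i}\big]=\int_{(0,\infty)}(e^{\zeta u}-1)\,\nu^i_x(du),
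\qquad \nu^i_x(du)=f_i\mu_i\int_0^\infty P_x[r_t\in du]\,dt.
\]
Since $r_t\le K_{ii}|\mathcal C|$ and $\int r_t\,dt=L_{ii}|\mathcal C|$, the measure $ue^{\varepsilon u}\nu_x^i(du)$ is finite for small $\varepsilon$. The likelihood ratio of the cluster on $[0,t]$ is
\[
f_i^{\,n_t-1}e^{-x\xi_i(K_{ii}n_t-r_t)}=f_i^{-1}z_i(x)^{n_t}e^{x\xi_ir_t}.
\]
Therefore
\[
e^{-x\xi_iu}\nu^i_x(du)=\sum_{n\ge1}z_i(x)^n\,\Pi^i_n(du),
\qquad \Pi_n^i(du)=\mu_i\int_0^\infty P[n_t=n,\ r_t\in du]\,dt.
\]

By \eqref{eq:inv2}, the function
\[
\partial_{x'}\log\frac MQ(x,x')-\partial_{x'}\log\frac MQ(0,x')
=\sum_i\xi_i\int_{(0,\infty)}ue^{x'\xi_iu}\sum_{n\ge1}\big(z_i(x)^n-1\big)\Pi^i_n(du)
\]
is common. As a function of $x'$ near $0$, it is the two-sided Laplace transform of a finite signed measure, and it determines that measure. Since $\xi_A>0>\xi_B$, the term $i=A$ lives on the positive half-line and the term $i=B$ on the negative one. The two terms are therefore separately common.

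Fix $i$ and $u>0$. As $x$ varies, $z_i(x)$ covers a neighborhood of $1$. So the power series $\sum_{n\ge1}z^n\Pi_n^i((u,\infty))$ has radius of convergence greater than one, and near $z=1$ it is common up to an additive constant. All its coefficients are then common. In particular $\Pi_1^i$ is common.

Let $G(t)=\int_t^\infty\phi_{ii}$. The event $\{n_t=1\}$ has probability $e^{G(t)-K_{ii}}$, and on it $r_t=G(t)$. Hence
\[
\mathrm{Leb}\{t\ge0;\ G(t)>u\}=\frac1{\mu_i}\int_{(u,\infty)}e^{K_{ii}-v}\,\Pi_1^i(dv)\qquad(u>0).
\]
These numbers determine the continuous non-increasing function $G$, and $\phi_{ii}=-G'$ almost everywhere.\qed

\subsection{Proof of Theorem \ref{thm:full}}

Write $\log M(x,x+\zeta)=\sum_{n\ge1}\kappa_n(x)\zeta^n/n!$. By \eqref{eq:inv2}, the functions
\[
I_n(x)=\partial_x\partial_{x'}^n\log M(x,x')\big|_{x'=x}=\kappa_n'(x)-\kappa_{n+1}(x)\qquad(n\ge1)
\]
are common near $0$. We show that they are rational and compute their poles at $x_\pm$. We use the affine structure of the model \citep{EGG}. The Gamma law that appears is the stationary counterpart of the nearly unstable limit of \cite{JR}.

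\paragraph{Rationality.}
Let $X_{ij}(t)=\int_{-\infty}^te^{-\beta_{ij}(t-s)}dZ^j_s$, so that $X\in\mathbb R^4$. Write $\lambda^j=\mu_j+a_j\cdot X$ and $U=v\cdot X$, where $v_{ij}=\xi_iK_{ij}$. Let $e_j$ be the jump of $X$ at an event of sign $j$, and put
\[
D=\diag(\beta)-\sum_jf_je_ja_j^\top,\qquad \Gamma(u)=\log\bar E_x[e^{u\cdot X}].
\]
For small $u$, stationarity of $e^{u\cdot X}$ gives
\begin{equation}\label{eq:pde}
u\cdot D\nabla\Gamma=\sum_jf_j\Big[\mu_j(e^{u\cdot e_j}-1)+(a_j\cdot\nabla\Gamma)(e^{u\cdot e_j}-1-u\cdot e_j)\Big].
\end{equation}
Equation \eqref{eq:palm} becomes
\begin{equation}\label{eq:Mexp}
M(x,x+\zeta)=e^{\Gamma(\zeta v)}\frac{m(\zeta)}{m(0)},\qquad
m(\zeta)=\sum_jf_je^{\zeta k_j}\big(\mu_j+a_j\cdot\nabla\Gamma(\zeta v)\big).
\end{equation}

Let $\Gamma_n$ be the homogeneous part of $\Gamma$ of degree $n$. Let $\mathcal D_n$ be the operator $u\cdot D\nabla$ on homogeneous polynomials of that degree. Its eigenvalues are the sums of $n$ eigenvalues of $D$, and \eqref{eq:pde} expresses $\mathcal D_n\Gamma_n$ through $\Gamma_1,\dots,\Gamma_{n-1}$.

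The matrix $D$ is irreducible, with non-positive off-diagonal entries. If $p$ is the right Perron vector of $\diag(f)K$, put $r_{ij}=p_j/\beta_{ij}$. When the Perron root is less than one we have $Dr>0$, so all eigenvalues of $D$ have positive real part. Hence $\Gamma_n$, $\kappa_n$ and $I_n$ are rational in $x$ and in the parameters. Under $[A2]$ they have no pole in $(x_-,x_+)$.

\paragraph{Poles.}
Let $x_*$ be $x_-$ or $x_+$, and put $\varepsilon=x_*-x$. Use the quantities \eqref{eq:gamma} at $x_*$, writing $\gamma$ for $\gamma_\pm$. At $x_*$, the vectors $r$ and $l_{ij}=\ell_if_iK_{ij}$ are positive right and left null vectors of $D$, and
\[
l\cdot e_j=\ell_j,\qquad f_j\,a_j\cdot r=p_j,\qquad l\cdot r=\tau,\qquad v\cdot r=\xi\cdot q .
\]
By the Perron--Frobenius theorem, $0$ is a simple eigenvalue of $D$ and the others have positive real part. First-order perturbation shows that the small eigenvalue is $\rho\varepsilon/\tau+O(\varepsilon^2)$.

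At $x_*$ the operator $\mathcal D_n$ thus has a simple zero eigenvalue, with eigenvector $(u\cdot r)^n$ and left eigenvector $H\mapsto H(l)$. Consequently
\[
\mathcal D_n^{-1}H=\frac{\tau^{1-n}H(l)}{n\rho\varepsilon}(u\cdot r)^n+O(\|H\|).
\]
We deduce by induction that $\Gamma_n=c_n\varepsilon^{-n}(u\cdot r)^n+O(|\varepsilon|^{1-n})$. For $n=1$ this holds with $c_1=\sum_jf_j\mu_j\ell_j/\rho$. For $n\ge2$, the leading term on the right of \eqref{eq:pde} is $\frac12\sum_jf_j(a_j\cdot\nabla\Gamma_{n-1})(u\cdot e_j)^2$, which gives $nc_n=(n-1)c_{n-1}\varsigma/(2\rho\tau)$. Thus
\[
c_n=\frac\theta n\Big(\frac{\varsigma}{2\rho\tau}\Big)^n,\qquad
\theta=\frac{2\tau}{\varsigma}\sum_jf_j\mu_j\ell_j>0 .
\]
As $\varepsilon\to0$ we obtain, coefficient by coefficient in $w$,
\[
\Gamma(\varepsilon wv)\to-\theta\log(1-\gamma w),\qquad m(\varepsilon w)/m(0)\to(1-\gamma w)^{-1}.
\]
By \eqref{eq:Mexp}, $\varepsilon^n\kappa_n\to(\theta+1)(n-1)!\,\gamma^n$. Since $\kappa_n$ is rational, its Laurent expansion may be differentiated, and
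\begin{equation}\label{eq:pole}
\varepsilon^{n+1}I_n(x)\to(\theta+1)\,n!\,\gamma^n(1-\gamma).
\end{equation}
This limit is nonzero under $[A3]$. So $x_\pm$ are the first real poles of $I_1$ on either side of $0$, and they are common. By \eqref{eq:pole} with $n=1,2$, the values of $\gamma$ and $\theta$ at both poles are common as well.

\paragraph{Reconstruction.}
At $x_*$ we have $(Kp)_i=p_i/f_i$. Multiplying by $\xi_i$ and summing gives $\vartheta\cdot p=0$, where $\vartheta_j=\xi_j/f_j-k_j$ is common. We have $\vartheta\ne0$: otherwise $(\xi_j/f_j)_j$ would be a left eigenvector of $\diag(f)K$ for its Perron root, with entries of opposite signs. Hence $p$, normalized to have sum one, is common, and so is $Kp$.

The vectors $p$ at $x_-$ and $x_+$ are linearly independent, because the direction of $p$ determines $f_i=p_i/(Kp)_i$. Therefore $K$ is common. With $\ell$ also normalized to have sum one, $\ell$, $\varsigma$ and $\rho$ are common.

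Now $\theta$ gives $\tau=\sum_if_i\ell_iq_i$, and $\gamma$ gives $\xi\cdot q$. These two linear forms in $q$ are independent. So $q=Lp$ is common at both poles, and $L$ is common. Finally $\beta_{ij}=K_{ij}/L_{ij}$ and $\alpha_{ij}=\beta_{ij}K_{ij}$. This proves (i).

For (ii), the degrees of $I_1$ and $I_2$ in $x$ are bounded, so a fixed finite number of Taylor coefficients at $0$ determines them. These coefficients, together with $\mu$ and $k$, form a rational map of the nine parameters whose value is determined by $\pi$. The argument above shows that this map is injective on the non-empty open set defined by $[A2]$ and $[A3]$. By the constant rank theorem its differential has rank nine somewhere, hence everywhere outside a proper algebraic set. At all such points it is locally injective.\qed

\subsection{Proof of Theorem \ref{thm:np}}

When $y=0$, we have $U_0=0$ and $U_n$ is bounded. By \eqref{eq:inv1} and \eqref{eq:Y},
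\begin{equation}\label{eq:joint}
\text{the law of }(W_1,\dots,W_n,Y_n)\text{ is common, where }\ Y_n=\sum_{l<n}\Psi_{W_l}(T_n-T_l).
\end{equation}
We condition on $W_1=j$ and drop the index $j$ from $\psi,\Psi,\sigma,\Sigma,k$. Changing the sign of $\xi$ if necessary, assume $\psi>0$.

The duration $T_2-T_1$ has the continuous positive density $(1+\sigma(t))e^{-t-\Sigma(t)}$. Thus $Y_2=\Psi(T_2-T_1)$ takes values in $[0,k)$ and has a locally bounded density there. It follows that $0\le\tilde\Psi\le k$. Also $\tilde\psi(t)\ne0$ whenever $\tilde\Psi(t)<k$, since otherwise $P[|Y_2-\tilde\Psi(t)|\le\varepsilon]/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.

If $\tilde\Psi$ reached $k$ and then fell below it, it would decrease forever, contradicting $\tilde\Psi(\infty)=k$. It cannot stay at $k$ either, since $Y_2$ has no atom. Hence $\tilde\psi>0$ everywhere. The inverses $\chi=\Psi^{-1}$ and $\tilde\chi=\tilde\Psi^{-1}$ are $C^2$ on $[0,k)$. Put $\delta=\chi-\tilde\chi$.

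The functions
\[
H(v)=\chi(v)+\Sigma(\chi(v)),\qquad N(v)=\int_0^{\chi(v)}(\mu_j+\phi_{jj}(t))\,dt
\]
are common, because $P[Y_2>v]=e^{-H(v)}$ and $P[W_2=j,\,Y_2\in dv]=e^{-H(v)}dN(v)$. Since $Y_3\ge Y_2$ on $\{W_2=j\}$, the function $Q(w)=P[W_2=j,\ Y_2\le w<Y_3]$ is common too.

To compute $Q(w)$ for $w<k$, suppose that $Y_2=v\le w$. Then $Y_3>w$ means $T_3-T_2>s$, where $\Psi(\chi(v)+s)+\Psi(s)=w$. Put $u=\Psi(s)\in[0,w/2]$. Then
\[
v=V(u,w):=\Psi\big(\chi(w-u)-\chi(u)\big),
\]
which decreases from $w$ to $0$ as $u$ increases. The survival factor from $T_1$ to $T_2+s$ is
\[
S(u,w)=\exp\big(-H(w-u)-H(u)+\chi(u)\big).
\]
Therefore $Q(w)=-\int_0^{w/2}S\,\partial_u[N(V)]\,du$.

Subtract the same formula for the second model and integrate by parts. Since $V=\tilde V$ at both endpoints,
\begin{equation}\label{eq:diff}
0=\int_0^{w/2}\big[N(V)-N(\tilde V)\big]\partial_uS\,du-\int_0^{w/2}(S-\tilde S)\,\partial_u[N(\tilde V)]\,du .
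\end{equation}
We have $S-\tilde S=c_1\delta(u)$, with $c_1=\tilde S\int_0^1e^{h\delta(u)}dh$. We also have
\[
N(V)-N(\tilde V)=c_2\big[\chi(V)-\chi(\tilde V)\big]=c_2\big[\delta(w-u)-\delta(u)-\delta(\tilde V)\big],
\]
where $c_2\ge\mu_j$ is the average of $\mu_j+\phi_{jj}$ between $\chi(\tilde V)$ and $\chi(V)$. Put
\[
J=-\partial_u\tilde V=\frac{\tilde\chi'(w-u)+\tilde\chi'(u)}{\tilde\chi'(\tilde V)},\qquad
a=c_2\,\partial_uS,\qquad b=c_1N'(\tilde V)J .
\]
These are $C^1$ functions of $(u,w)$. Since $J>0$, the solution $\hat u(v,w)$ of $\tilde V(\hat u,w)=v$ is $C^1$ as well. Equation \eqref{eq:diff} becomes
\[
0=\int_{w/2}^wa(w-v,w)\delta(v)\,dv+\int_0^{w/2}(b-a)(v,w)\delta(v)\,dv-\int_0^w\frac aJ(\hat u(v,w),w)\,\delta(v)\,dv .
\]
Differentiating in $w$ gives, uniformly on compact subsets of $[0,k)$,
\begin{equation}\label{eq:volt}
a(0,w)\Big(1-\frac1{J(0,w)}\Big)\delta(w)+\frac12(b-2a)(w/2,w)\,\delta(w/2)=O\Big(\int_0^w|\delta|\Big).
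\end{equation}

Here $J(0,w)>1$. With $t=\chi(w)$,
\[
\partial_uS(0,w)=e^{-H(w)}\Big[\frac{1+\sigma(t)}{\psi(t)}-\frac{\sigma(0)}{\psi(0)}\Big],
\]
which is positive for $t<t_j$. Moreover $a(0,0)=N'(0)$ and $b(0,0)=2N'(0)$, so the coefficient of $\delta(w/2)$ in \eqref{eq:volt} is $O(w)$. On every compact interval $[0,w_1]\subset[0,\Psi(t_j))$ we obtain
\[
|\delta(w)|\le C\Big(w|\delta(w/2)|+\int_0^w|\delta|\Big).
\]
Taking suprema shows that $\delta=0$ on some $[0,w_0]$ with $w_0>0$. Gronwall's lemma extends this to $[0,\min(2w_0,w_1)]$, and by iteration to $[0,w_1]$. Hence $\Psi$ is common on $[0,t_j)$, and so is $\Sigma(t)=H(\Psi(t))-t$. They determine $\phi_{\cdot j}$ there.\qed

\subsection{Proof of Theorem \ref{thm:dich}}
\label{app:dich}

In case (i), $\lambda^i/(\lambda^A+\lambda^B)\equiv\mu_i$, which gives the assertion. For (ii), call column $j$ \emph{neutral} if $\psi_j\equiv0$. By \eqref{eq:joint} with $n=2$, the range of $\Psi_j$ on $[0,\infty]$ is common, and so is neutrality. Recall that $\Psi_j(\infty)=k_j$ is common.

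\paragraph{A column $j$ that is not neutral.}
The function $\psi_j$ is a difference of two exponentials, so it has at most one zero on $[0,\infty)$, and this zero is simple. If $\psi_j$ or $\tilde\psi_j$ has no zero, Theorem \ref{thm:np} and analyticity identify the column.

Suppose then that they vanish at $t_*$ and $\tilde t_*$. Both kernels of the column are then positive. Choose the sign of $\xi$ so that $\Psi_j$ has its maximum $\Psi_*$ at $t_*$. Thus $\Psi_*>k_j$.

The function $\tilde\Psi_j$ also has a maximum at $\tilde t_*$. Indeed, if it had a minimum there, then $\Psi_*=\max(0,k_j)$, which forces $\Psi_*=0$ and $t_*=0$. But then $\inf\Psi_j=k_j>\inf\tilde\Psi_j$, a contradiction.

On $\{(W_1,\dots,W_n)=w\}$, the ages $s_l=T_{n+1}-T_l$ have the following density on $s_1>\dots>s_n>0$:
\[
g_w(s)=\prod_{l=1}^n\Big(\mu_{w_l}+\sum_{h<l}\phi_{w_lw_h}(s_h-s_l)\Big)\cdot
\Big(1+\sum_{l=1}^n\sigma_{w_l}(s_l)\Big)\exp\Big(-s_1-\sum_{l=1}^n\Sigma_{w_l}(s_l)\Big).
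\]
Suppose that $w_1=w_n=j$, that $w$ contains $j$ exactly $m$ times, and that any other letter of $w$ is neutral. Then $Y_{n+1}=\sum_{l:\,w_l=j}\Psi_j(s_l)$. For some $c>0$ we have $\Psi_j(s)\le\Psi_*-c\min\{(s-t_*)^2,1\}$, and all ages lie between $s_n$ and $s_1$. Laplace's method gives
\begin{equation}\label{eq:laplace}
\lim_{\omega\to\infty}\omega^{n/2}E\big[e^{\omega(Y_{n+1}-m\Psi_*)};\,(W_1,\dots,W_n)=w\big]
=|\psi_j'(t_*)|^{-n/2}\,G_w\,g_w(t_*,\dots,t_*).
\end{equation}
Here $G_w\in(0,\infty)$ is the integral of $\exp(-\frac12\sum_{l:\,w_l=j}u_l^2)$ over $u_1>\dots>u_n$, restricted to $u_n>0$ if $t_*=0$. The limit is common by \eqref{eq:joint}.

For $w=j^n$, the limit equals
\[
d_n=\frac{b^n}{n!}\,e^{-t_*}(1+n\sigma_*)\prod_{l=0}^{n-1}(\mu_j+l\alpha_{jj}).
\]
Here $\sigma_*=\sigma_j(t_*)>0$, and $b=(2\pi/|\psi_j'(t_*)|)^{1/2}e^{-\Sigma_j(t_*)}$, halved if $t_*=0$. As $n\to\infty$,
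\[
(n+1)d_{n+1}/d_n=b\alpha_{jj}n+b(\mu_j+\alpha_{jj})+o(1).
\]
So $b$ and $\alpha_{jj}$ are common. Then $e^{-t_*}(1+n\sigma_*)$ is common for all $n\ge1$, and so are $t_*$ and $\sigma_*$. Since $\psi_j(t_*)=0$, the values $\phi_{ij}(t_*)=\mu_i\sigma_*$ are common for both $i$.

If $t_*>0$, the values of $\phi_{jj}$ at $0$ and $t_*$ determine it. For $i\ne j$, the number $\Psi_*$ then gives $\int_0^{t_*}\phi_{ij}$. The quotient of this integral by $\phi_{ij}(t_*)$ is $(e^{\beta_{ij}t_*}-1)/\beta_{ij}$, which is strictly increasing in $\beta_{ij}$. This determines $\phi_{ij}$.

If $t_*=0$, both amplitudes are common, and $b$ gives the negative number $\psi_j'(0)$. We have
\[
\psi_j'(0)=\pm\sigma_*(\beta_{Bj}-\beta_{Aj}),\qquad k_j=\psi_j'(0)/(\beta_{Aj}\beta_{Bj}),
\]
with the sign fixed by our choice of $\xi$. The difference and the product of the two positive decay rates determine them.

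\paragraph{A neutral column $i$.}
In case (ii), the other column $j$ is not neutral and has just been identified. We have $\phi_{\cdot i}=\mu\sigma_i$ with $\sigma_i(t)=ae^{-\beta t}$ and $a\ge0$. It remains to find $a$, and $\beta$ if $a>0$.

Suppose first that $\Psi_j$ is strictly monotone. On $\{W_1=i,W_2=j\}$ we have $Y_3=\Psi_j(T_3-T_2)$, so the law of $T_3-T_2$ on this event is common. Its survival function is $\mu_i\mu_je^{-s-\Sigma_j(s)}h(s)$, where
\[
h(s)=\int_0^\infty(1+\sigma_i(t))e^{-t-\Sigma_i(t+s)}dt .
\]
The common function $h$ is constant exactly when $a=0$. Otherwise $h(s)-h(\infty)$ is asymptotic to a positive multiple of $e^{-\beta s}$, which gives $\beta$. Then $h(\infty)=e^{-a/\beta}(1+a/(1+\beta))$ is strictly decreasing in $a$, which gives $a$.

In the remaining case $\psi_j$ has a zero $t_*>0$. Apply \eqref{eq:laplace} to $w=j\,i^n\,j$. After removing common factors, we find that
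\[
d_n'=e^{-n\Sigma_i(t_*)}(b_2+na)\big(b_3+n\sigma_i(t_*)\big)\prod_{l=0}^{n-1}(b_1+la)
\]
is common, where $b_1=1+\alpha_{ij}/\mu_i$, $b_2=1+\alpha_{jj}/\mu_j$ and $b_3=1+2\sigma_*$. The ratio $d'_{n+1}/d'_n$ is bounded exactly when $a=0$. Otherwise it equals
\[
e^{-\Sigma_i(t_*)}(an+b_1+2a)+o(1),
\]
which gives $a$ and $\Sigma_i(t_*)$. Finally $\Sigma_i(t_*)=a(1-e^{-\beta t_*})/\beta$ is strictly decreasing in $\beta$, which gives $\beta$.\qed

\end{document}
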